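# When a Mean Restriction Estimates a Median: Bandwidth Thresholds in Bayesian Semiparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Pelenis (2012) imposes a conditional mean restriction by mixing pairs of normal densities, each pair having mean zero. We ask how wide the normals must be for the posterior to estimate the mean. We consider a bounded response with bounded conditional density, compactly supported priors on the coefficients and component means, and a common deterministic bandwidth $\sigma_n\to0$. With kernel stick-breaking weights, the posterior of the coefficients is consistent for all such linear regressions if and only if $n\sigma_n/\log n\to\infty$. When this ratio tends to zero, the posterior makes zero a median of a transform of the residual density $q$. The transform is $q^{1/3}$ if $n\sigma_n\sqrt{\log n}\to\infty$ and $q$ if $n\sigma_n\sqrt{\log n}\to0$, and we determine the interpolation between them. The cube-root limit also occurs at ordinary bandwidths in a finite mixture whose size grows too slowly. In a location model with zero bandwidth, one solvable base measure and a density that is positive and Lipschitz near its median, the posterior is asymptotically normal with standard deviation of order $n^{-3/4}\sqrt{\log n}$.

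**Keywords:** Bayesian semiparametrics, moment restriction, posterior inconsistency, stick-breaking, quantization

**JEL Classification:** C11, C14

## 1 Introduction

A Bayesian regression with unknown error distribution needs a prior on distributions with mean zero. Pelenis (2012, 2014) builds one from pairs. Each mixture component consists of two normal densities on opposite sides of zero, weighted so that their means cancel. The mixing weights can then depend freely on the covariates. With a fixed prior on the normal scales and a bound on the error variance, he obtains posterior consistency.

The pairing enforces the mean restriction at every scale, so the normals appear to serve only as smoothers. This paper asks whether the estimand survives when they are made narrow. We find that it survives exactly when the bandwidth is of larger order than $(\log n)/n$, and we identify what is estimated at bandwidths of smaller order.

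The reason is a count. Narrow normals can cover the residuals only if many are used, and each occupied component costs a power of $n$ in prior probability. A component supplies one normal on each side of the regression line. Hence $k_+$ normals above the line and $k_-$ below it require $\max(k_+,k_-)$ components, and the posterior moves the line until $k_+\approx k_-$. If every observation needs its own normal, the line splits the sample in half. If observations share normals, these are placed like an optimal quantizer, with density proportional to $q^{1/3}$, and the line splits that density in half.

The closest construction is that of Hoff (2003), who represents constrained distributions as mixtures of extreme points. The zero-bandwidth model below is of this type. Diaconis and Freedman (1986) and Doss (1985) show that Dirichlet-type error priors can give inconsistent estimates of location, and Linero (2026) studies inconsistency caused by a prior on the Dirichlet precision. Those examples use discrete random distributions, and their limits depend on the base measure. Our limits also occur with smooth random densities and do not involve the base measure.

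Bandwidths that shrink with $n$ are used for unrestricted mixtures by Ghosal and van der Vaart (2007) and Chae et al. (2021), who give sufficient conditions for convergence. We know of no earlier necessary and sufficient bandwidth condition for a moment-restricted mixture. Chib et al. (2022) and Walker (2024) obtain root-$n$ Bernstein–von Mises theorems by imposing conditional moments in other ways.

Two known ideas enter our analysis. The first is the link between small-variance mixtures and $k$-means (Kulis and Jordan, 2012; Serov et al., 2026), which we need for the integrated posterior as $n$ grows. The second is the cube-root law of quantization (Panter and Dite, 1951; Graf and Luschgy, 2000).

Section 2 defines the finite and infinite models. Section 3 states the results, and Section 4 gives two examples. Proofs are in the Appendix.

## 2 Restricted Moment Model

The data $D_n=\{(y_i,x_i)\}_{i\le n}$ are i.i.d. from $F_0$, with $x_i\in[0,1]^d$ and $d\ge0$. Let $h(x,\theta)=\alpha+x'\beta$, where

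$$\theta=(\alpha,\beta)\in\Theta=[-A,A]\times[-A_1,A_1]^d,\qquad A_1\ge1,\quad A\ge1+dA_1 .$$

**Assumption 1.** Under $F_0$, $|y|\le1$, the conditional density $f_0(y|x)$ is bounded, $\operatorname{Var}(x)$ is nonsingular, and $E[y|x]=h(x,\theta_0)$ for some $\theta_0\in\Theta$.

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. The pair kernel of Pelenis (2012), with equal scales, is

$$f_2(\epsilon;u,v,\sigma)=\frac{v}{u+v}\phi_\sigma(\epsilon+u)+\frac{u}{u+v}\phi_\sigma(\epsilon-v),\qquad u,v>0 .$$

We call $-u$ and $v$ its *atoms*. The density of $\epsilon=y-h(x,\theta)$ is modeled as

$$f(\epsilon|x)=\sum_jp_j(x)f_2(\epsilon;u_j,v_j,\sigma_n).$$

**Assumption 2.** The parameter $\theta$, the weights and the atoms are independent a priori. The prior density of $\theta$ is continuous and positive on $\Theta$. The $(u_j,v_j)$ are i.i.d. on $(0,B)^2$, where $B>1+A+dA_1$, with a density $g(u,v)\ge c(uv)^\kappa$ for some $c>0$ and $\kappa\ge0$.

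Every error distribution in the model thus has mean zero and variance at most $B^2+\sigma_n^2$.

### 2.1 Finite Mixture

There are $k_n$ components with logit weights $p_j(x)\propto\exp(\gamma_{j0}+\gamma_j'x)$. The coefficients $(\gamma_{j0},\gamma_j)$ are i.i.d. from a fixed prior.

### 2.2 Infinite Mixture

The weights follow the kernel stick-breaking process of Dunson and Park (2008):

$$p_j(x)=V_jK(x,\Gamma_j)\prod_{l<j}\{1-V_lK(x,\Gamma_l)\},\qquad K(x,\Gamma)=e^{-\varphi\|x-\Gamma\|^2}.$$

Here $\varphi>0$ is fixed, and $V_j\sim\mathrm{Beta}(a,b)$ and $\Gamma_j\sim H$ are all independent. We require that $H$ have full support and that $\int e^{s\|\Gamma\|^2}dH<\infty$ for some $s>a\varphi$. If $d=0$ then $K\equiv1$, and $a=1$ gives a Dirichlet process with precision $b$.

In this model we allow $\sigma_n=0$, so that the normals become point masses. The posterior is still $F_0$-almost surely unique, because the marginal law of the responses dominates Lebesgue measure on $[-1,1]^n$.

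## 3 Consistency Properties

We say that the posterior *concentrates on* a set if every open neighborhood of the set has posterior probability tending to one, $F_0$-almost surely.

Let $q_\theta$ be the marginal density of $y-h(x,\theta)$ under $F_0$. For a unit-rate Poisson process $\mathcal P$ and $t>0$, define

$$\mathcal E(t)=\lim_{L\to\infty}\frac1L\,E\min_{\mathcal A}\Big\{t|\mathcal A|+\sum_{z\in\mathcal P\cap[0,L]}\operatorname{dist}(z,\mathcal A)^2\Big\},$$

where $\mathcal A$ ranges over finite subsets of $\mathbb R$. Lemma 2 shows that $\mathcal E$ exists and has a positive derivative. For $\tau\in[0,\infty]$, define $\psi_\tau$ and $w_\tau(q)=\partial_\lambda\psi_\tau(1,q)$ as follows, with value zero at $q=0$.

| | $\tau=0$ | $0<\tau<\infty$ | $\tau=\infty$ |
|---|---|---|---|
| $\psi_\tau(\lambda,q)$ | $\lambda q$ | $\mathcal E(\lambda\tau q^2)/(\tau q)$ | $\frac32\lambda^{2/3}(q/6)^{1/3}$ |
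| $w_\tau(q)$ | $q$ | $q\,\mathcal E'(\tau q^2)$ | $(q/6)^{1/3}$ |

Let $\Theta^*_\tau$ be the set of $\theta$ that minimize $\Psi_\tau(\theta)=\int\psi_\tau(1,q_\theta(r))\,dr$ over $\Theta$ and satisfy

$$\int_0^\infty w_\tau(q_\theta(r))\,dr=\int_{-\infty}^0w_\tau(q_\theta(r))\,dr. \tag{1}$$

This set is nonempty and compact. On $\Theta_\infty^*$, the slopes minimize the Rényi entropy of order $1/3$ of the residuals, and zero is a median of $q_\theta^{1/3}$. At the other end, $\Theta^*_0=\{\theta:F_0(y>h(x,\theta))=1/2\}$.

We begin with the finite model.

**Theorem 1.** *Let Assumptions 1 and 2 hold in the finite model. If $\sigma_n>0$, $k_n\to\infty$, $k_n=O(n/\log n)$ and $k_n\sigma_n\to0$, then the posterior concentrates on $\Theta^*_\infty$.*

This covers, for example, $\sigma_n=n^{-1/5}$ and $k_n\sim n^{1/6}$. In the infinite model the number of components is unrestricted, but their prior cost has a similar effect.

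**Theorem 2.** *Let Assumptions 1 and 2 hold in the infinite model. If $n\sigma_n/\log n\to0$ and $an^2\sigma_n^2\log n\to\tau\in[0,\infty]$, then the posterior concentrates on $\Theta^*_\tau$.*

The proof reduces the posterior to a $k$-means problem with penalty proportional to $\max(k_+,k_-)$. In that problem $w_\tau(q_\theta)$ is the density of the optimal centers, so (1) says that $k_+\approx k_-$.

**Corollary 1.** *Under Assumption 1, suppose the error is independent of $x$, with a density $q$ for which $\{q>0\}$ is an interval. Then $\Theta_\infty^*=\{(\alpha_0+m_{1/3},\beta_0)\}$, where $m_{1/3}$ is the median of the density proportional to $q^{1/3}$.*

The next theorem gives the exact boundary of consistency.

**Theorem 3.** *Let Assumption 2 hold in the infinite model, and let $\sigma_n\to0$.*

1. *If $n\sigma_n/\log n\to\infty$, then the posterior concentrates on $\{\theta_0\}$ for every $F_0$ satisfying Assumption 1.*
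2. *Otherwise there are an $F_0$ satisfying Assumption 1, with $y$ independent of $x$, and a neighborhood of $\theta_0$ whose posterior probability tends to zero almost surely along a subsequence.*

In particular, $\sigma_n=C(\log n)/n$ fails for every constant $C$. The counterexample at this scale has a short interval of low density on one side of the mean. Moving the line into that interval saves more in components than it loses in fit.

Our last result describes the shape of the posterior in a solvable case.

**Theorem 4.** *Let Assumptions 1 and 2 hold in the infinite model with $d=0$, $a=1$, $\sigma_n=0$ and $g(u,v)\propto(u+v)^2$. Suppose $f_0$ is positive and Lipschitz near its median $m$. Put*

$$\zeta_0=\frac1{2f_0(m)}\int_0^\infty\frac{f_0(m-r)-f_0(m+r)}r\,dr,\qquad \delta_n=B\sqrt{\frac b{21}}\,\frac{\log n}{\sqrt n},\qquad \Omega_n=\frac{\delta_n\cosh\zeta_0}{2nf_0(m)} .$$

*Let $\hat\theta_n$ be the posterior median. Then, almost surely,*

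$$\big\|\Pi(\theta\in\cdot\,|D_n)-N(\hat\theta_n,\Omega_n)\big\|_{TV}\to0,\qquad \frac{\hat\theta_n-m}{\delta_n}\to\sinh\zeta_0 .$$

Equal-tailed credible intervals therefore have length of order $n^{-3/4}\sqrt{\log n}$. They eventually exclude the mean if it differs from $m$. They eventually exclude $m$ as well if $\zeta_0\ne0$.

These results concern deterministic bandwidths and do not conflict with consistency under a fixed prior on the scales. We do not identify the limit when $n\sigma_n/\log n$ tends to a positive constant. For $\tau=0$, Theorem 2 does not determine the slopes.

## 4 Examples

**Location.** Let $d=0$ and $f_0(y)=2(1-y)$ on $[0,1]$. The limit in the infinite model is not monotone in the bandwidth.

| Bandwidth | Limit of the posterior |
|---|---|
| $(\log n)/n\ll\sigma_n\ll1$ | mean, $1/3\approx0.333$ |
| $1/(n\sqrt{\log n})\ll\sigma_n\ll(\log n)/n$ | cube-root median, $1-2^{-3/4}\approx0.405$ |
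| $\sigma_n\ll1/(n\sqrt{\log n})$ | median, $1-2^{-1/2}\approx0.293$ |

For this density $\zeta_0\approx0.27$, so the credible intervals of Theorem 4 eventually miss all three values.

**A treatment that doubles the outcome.** Let $x\in\{0,1\}$ be a fair coin. Let $y=(1+x)y^*/2$, where $y^*$ is independent of $x$ and has the density above. The true slope is $1/6$, but every point of $\Theta^*_\infty$ has slope zero.

To see this, use the identity

$$(s+t)^{1/3}=s^{1/3}+t^{1/3}-\tfrac29\int_0^s\!\!\int_0^t(s'+t')^{-5/3}\,dt'\,ds'.$$

It shows that minimizing $\int q_\theta^{1/3}$ amounts to maximizing

$$\iint(s+t)^{-5/3}\,\operatorname{Leb}\{r:f_0(r|0)>s,\ f_0(r+\beta|1)>t\}\,ds\,dt .$$

The superlevel sets of both conditional densities are intervals starting at zero, so every overlap is largest at $\beta=0$. The overlap is empty when both intervals are shorter than $|\beta|$, so the maximizer is unique.

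## 5 Appendix

### 5.1 Proofs

The letters $c$ and $C$ denote positive constants. All arguments also apply along subsequences. We write $\sigma=\sigma_n$ and $r_i=y_i-h(x_i,\theta)$, drop the subscript $\tau$ on $\psi,w,\Psi$, and put $\Psi^*=\min_\Theta\Psi$.

In the model, observation $i$ selects a component and then an atom $z_i$ of that component. Thus $r_i=z_i+\sigma\xi_i$, with independent standard normal $\xi_i$. For $S\subset\{1,\dots,n\}$, let $\nu_S$ be the number of components selected by $S$, and put

$$J_S=a\nu_S\log n+\tfrac12\sum_{i\in S}\xi_i^2 .$$

We omit $S$ when it is the whole sample. Let $P_\Pi$ be the joint law of all model variables given the covariates.

Let $L_n(\theta)$ be the integrated likelihood. For $\sigma=0$, this means the density of the part of the law of the responses in which no two observations share an atom. Put $R_n=\int L_n\,d\Pi\big/\prod_if_0(y_i|x_i)$.

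**Lemma 1.** *(a) For any events $A_n$, almost surely $\Pi(A_n|D_n)\le n^2P_\Pi(A_n)/R_n$ for all large $n$.*

*(b) In the infinite model, for $\eta\in(0,1)$ and nonempty $S$,*
$$E_\Pi e^{(1-\eta)J_S}\le C_\eta^{|S|}(n/|S|)^{a|S|}.$$

*Proof.* Part (a) is a standard device; see Barron et al. (1999). Given the covariates, $R_n\Pi(A_n|D_n)$ has $F_0$-expectation at most $P_\Pi(A_n)$. Apply Markov's inequality and the Borel–Cantelli lemma.

For (b), let $\underline K_l=\min_xK(x,\Gamma_l)$. Since $P(V_l\le v)\le Cv^a$ and $E\underline K_l^{-a}<\infty$, we have $Ee^{-sV_l\underline K_l}\le Cs^{-a}$ for $s>0$.

If $\nu_S=k$, at least $\eta k$ members of $S$ select a component beyond $j=\lfloor(1-\eta)k\rfloor$. Given the weights, each does so independently with probability at most $\exp(-\sum_{l\le j}V_l\underline K_l)$. Therefore

$$P_\Pi(\nu_S=k)\le2^{|S|}\{C(\eta k)^{-a}\}^j\le C_\eta^{|S|}k^{-a(1-\eta)k}.$$

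Multiply by $n^{a(1-\eta)k}$, use $(n/k)^k\le(en/|S|)^{|S|}$, and sum over $k\le|S|$. The $\xi_i$ contribute a factor $\eta^{-|S|/2}$. ∎

**Lemma 2.** *The limit $\mathcal E(t)$ exists and is concave and differentiable, with $0<\mathcal E'\le1$ and $te^{-2\sqrt t}\le\mathcal E(t)\le t$.*

*Proof.* Fix $T\ge t$. Every point lies within $\sqrt t$ of an optimal $\mathcal A$, since otherwise adding it to $\mathcal A$ would lower the cost. The cost is therefore additive over the i.i.d. blocks separated by gaps longer than $2\sqrt T$. The block size is geometric with mean $e^{2\sqrt T}$. The renewal-reward theorem gives $\mathcal E(t)=e^{-2\sqrt T}E\,\mathcal C(t)$, where $\mathcal C(t)$ is the cost of one block.

Now $\mathcal C(t)$ is the minimum, over partitions of the block, of $t$ times the number of groups plus the within-group sum of squares. It is concave, with slopes between one and the block size. For fixed $t>0$, two partitions with different numbers of groups tie only on the zero set of a nonzero polynomial in the gaps. So $\mathcal C$ is almost surely differentiable at $t$, and dominated convergence with $T>t$ gives the claims about $\mathcal E'$. Taking $T=t$ gives the bounds on $\mathcal E$. ∎

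In the next two lemmas, $t_n\ge0$ is any sequence with $t_n/n\to0$ and $n^2t_n\to\tau\in[0,\infty]$. Set $N_n=n$ if $\tau<\infty$, and $N_n=(n/t_n)^{1/3}$ if $\tau=\infty$. For an interval $I$ and $\lambda>0$, define

$$\mathcal Q_n(\theta,I,\lambda)=\min_{\mathcal A}\Big\{\lambda|\mathcal A|+t_n^{-1}\sum_{i:\,r_i\in I}\operatorname{dist}(r_i,\mathcal A)^2\Big\},$$

with $0/0=0$ and $c/0=\infty$. A minimizer divides the residuals in $I$ into groups, whose means are the points of $\mathcal A$. We call this an *optimal grouping*.

**Lemma 3.** *For fixed $I$ and $\lambda$, almost surely*

$$\sup_{\theta\in\Theta}\Big|N_n^{-1}\mathcal Q_n(\theta,I,\lambda)-\int_I\psi(\lambda,q_\theta)\Big|\to0. \tag{2}$$

*For fixed $\theta^*$, uniformly over $\|\theta-\theta^*\|\le1/n$, the number $k$ of groups and the within-group sum of squares $Q$ of an optimal grouping satisfy*

$$\frac k{N_n}\to\int_I\partial_\lambda\psi(\lambda,q_{\theta^*}),\qquad \frac Q{t_nN_n}\to\int_I(\psi-\lambda\partial_\lambda\psi)(\lambda,q_{\theta^*}). \tag{3}$$

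*Proof.* The $q_\theta$ are uniformly bounded, supported in $[-B,B]$, and $L^1$-continuous in $\theta$. Take an $n^{-2}$-net of $\Theta$ of polynomial size. Passing from $\theta$ to the net moves each residual by $O(n^{-2})$. By the uniform law of large numbers for slabs, only $o(n)$ residuals cross an endpoint of $I$, uniformly in $\theta$.

*Case $0<\tau<\infty$.* We follow the usual method for Euclidean functionals (Steele, 1997). We may take $t_n=\tau/n^2$, since this changes $\mathcal Q_n$ by a factor $1+o(1)$.

Adding, deleting or replacing a point changes $\mathcal Q_n$ by at most $\lambda$. Optimal distances are $O(1/n)$, so moving all points by $O(n^{-2})$ changes it by $O(1)$. McDiarmid's inequality on the net therefore gives $\sup_\theta|\mathcal Q_n-E\mathcal Q_n|=o(n)$.

By maximal coupling, $E\mathcal Q_n/n$ is Lipschitz in the $L^1$ norm of the residual density, uniformly in $n$. So is the proposed limit, because $|\partial_q\psi|\le2\lambda$. Since $\{q_\theta\}$ is compact in $L^1$, it suffices to treat one step density.

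The cost is additive over the steps up to $O(1)$, as one sees by adding their endpoints to $\mathcal A$. Poissonizing the sample size changes its mean by $O(\sqrt n)$. On a step of height $q$ and length $l$, rescaling by $nq$ gives expected cost $nl\,\mathcal E(\lambda\tau q^2)/(\tau q)+o(n)$. This proves (2).

*Case $\tau=0$.* The upper bound follows from $\mathcal Q_n\le\lambda\#\{i:r_i\in I\}$. For the lower bound, increase $t_n$ to $\tau'/n^2$, apply the first case, and let $\tau'\downarrow0$ using Lemma 2.

*Case $\tau=\infty$.* Here $N=N_n\to\infty$ and $N/n\to0$. Let $\mu_{n,\theta}$ be the empirical law of the residuals restricted to $I$. Then $\mathcal Q_n/N=\mathcal F(\mu_{n,\theta})$, where

$$\mathcal F(\mu)=\inf_{\mathcal A}\Big\{\lambda|\mathcal A|/N+N^2\!\int\operatorname{dist}(r,\mathcal A)^2\,d\mu\Big\}.$$

Let $\Delta(\mu,\mu')$ be the supremum of $|\int\chi\,d(\mu-\mu')|$ over $N$-Lipschitz functions with $|\chi|\le1$. For fixed $T\ge1$ and large $n$, adding a grid of spacing $T/N$ to $\mathcal A$ shows that

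$$|\mathcal F(\mu)-\mathcal F(\mu')|\le C/T+T^2\Delta(\mu,\mu'). \tag{4}$$

Divide $[-B,B]$ into cells of width $(nN)^{-1/2}=o(1/N)$. There are $o(n)$ cells, so the $\ell^1$ distance between empirical and true cell probabilities has mean $o(1)$. McDiarmid's inequality on the net then gives $\sup_\theta\Delta(\mu_{n,\theta},q_\theta1_I)\to0$.

Since $\Delta$ is at most the $L^1$ distance, (4) again reduces the problem to step densities. On a step of height $q$ and length $l$, the least distortion with $j$ centers is $ql^3/(12j^2)$. Finally,

$$\min_j\{\lambda j/N+N^2ql^3/(12j^2)\}\to l\,\psi_\infty(\lambda,q).$$

To prove (3), note that $\mathcal Q_n(\theta,I,\lambda')\le\mathcal Q_n(\theta,I,\lambda)+(\lambda'-\lambda)k$ for every $\lambda'$. So $k$ lies between the right and left difference quotients in $\lambda$. Apply (2), let $\lambda'\to\lambda$, and use $\mathcal Q_n=\lambda k+Q/t_n$. ∎

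**Lemma 4.** *The set $\Theta^*_\tau$ is nonempty and compact. If $\Theta'\subset\Theta$ is compact and disjoint from it, there is $c>0$ such that, almost surely for large $n$, every configuration with $\theta\in\Theta'$ satisfies*

$$2\nu+t_n^{-1}\sum_i(r_i-z_i)^2\ge N_n(\Psi^*+c). \tag{5}$$

*Proof.* The function $\Psi$ is continuous and does not depend on $\alpha$. Given a minimizing $\beta$, equation (1) has a solution with $|\alpha|\le1+dA_1$. So $\Theta^*_\tau$ is nonempty.

For $0<\lambda<2$, put

$$\Upsilon(\theta,\lambda)=\int_0^\infty\psi(\lambda,q_\theta)+\int_{-\infty}^0\psi(2-\lambda,q_\theta).$$

This is continuous in $\theta$ and concave in $\lambda$. At $\lambda=1$ it equals $\Psi(\theta)$, and its derivative there is the difference of the two sides of (1). Hence $\Theta^*_\tau$ is the closed set on which $\Upsilon(\theta,\lambda)\le\Psi^*$ for all $\lambda$. By compactness, the maximum of $\Upsilon(\theta,\lambda)$ over some finite set of $\lambda$ exceeds $\Psi^*+2c$ throughout $\Theta'$.

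Cover the nonnegative residuals by zero and the positive atoms of the $\nu$ selected components. Each such $r_i$ is within $|r_i-z_i|$ of this set. Treat the negative residuals in the same way. For every $\lambda$, the left side of (5) is then at least

$$\mathcal Q_n(\theta,[0,\infty),\lambda)+\mathcal Q_n(\theta,(-\infty,0),2-\lambda)-2 .$$

Now apply (2). ∎

**Lemma 5.** *Consider the infinite model. Fix $\theta$, $\delta\in(0,1)$ and $\rho\in(0,1/2]$. Let $S$ be a set of observations with $|r_i|\ge n^{-3}$, divided into groups whose residuals have constant sign. Let $k_+$, $k_-$ and $k_0$ count the groups with mean above $\delta$, below $-\delta$, and in between. Let $Q$ be the within-group sum of squares, and put $k=\max(k_+,k_-)+k_0$. If $\sigma$ is small and $0<k\sigma\le1$, then*

$$E_\Pi\Big[1\Big\{\sum_{j\le k}V_j\le\rho\Big\}\prod_{i\in S}\sum_{j\le k}p_j(x_i)f_2(r_i;u_j,v_j,\sigma)\Big]\ge(\rho\delta)^{C|S|}\,n^{-ak-Ck_0}\,e^{-Q/2\sigma^2}, \tag{6}$$

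*where the $r_i$ are held fixed and $C$ depends only on the prior. If $\sigma=0$ and the whole sample is divided into singletons, the same bound without its last factor holds for $L_n(\theta)$.*

*Proof.* Require $V_j\in[\rho/2k,\rho/k]$ and $\|\Gamma_j\|\le1$ for $j\le k$. This has probability at least $\{c(\rho/n)^a\}^k$ and gives $p_j(x)\ge c\rho/k$.

Let $k'=\max(k_+,k_-)$. Assign the $k_+$ upper groups to distinct components among the first $k'$, and do the same for the $k_-$ lower groups. Give each middle group one of the remaining components. The number of assignments is at least

$$(k'/e)^{k_++k_-}\ge e^{-2|S|}k^{k_++k_-}.$$

They correspond to distinct terms in the expansion of the product in (6).

For a given assignment, place each used atom within $\sigma$ of its group mean, on the side away from zero. Require the unused atoms of the first $k$ components to have modulus at least $B/2$. This has probability at least

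$$(c\delta^\kappa)^{|S|}\,n^{-3\kappa k_0}\,\sigma^{k_++k_-+k_0}.$$

Every used atom has a partner of modulus at least $\delta$, so its weight within its pair is at least $\delta/2B$. Also $\sum_S(r_i-z_i)^2\le Q+|S|\sigma^2$. The corresponding term is thus at least $(c\rho\delta/k\sigma)^{|S|}e^{-Q/2\sigma^2}$.

Multiply these bounds. The powers of $k$ and $\sigma$ combine to $k^{-k_0}(k\sigma)^{k_++k_-+k_0-|S|}\ge n^{-k_0}$, which proves (6). For $\sigma=0$, the used atoms equal the residuals. Their prior density replaces their prior probability, and the same calculation applies with no powers of $\sigma$. ∎

We apply Lemma 5 on the set

$$\mathcal N_n(\theta^*)=\{\theta\in\Theta:\|\theta-\theta^*\|\le1/n,\ \min_i|r_i|\ge n^{-3},\ r_1,\dots,r_n\text{ distinct}\}.$$

Its prior mass is at least $cn^{-d-1}$, because the excluded slabs have volume $O(n^{-d-2})$. Let $\mathcal G(\lambda,\delta)$ be the union of optimal groupings on $(-\infty,-\delta)$, $[-\delta,0)$, $[0,\delta]$ and $(\delta,\infty)$.

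*Proof.* (Theorem 1) Fix $\theta^*\in\Theta^*_\infty$ and put $W=\frac12\int w(q_{\theta^*})$, so that $\Psi^*=3W$. Take $t_n=n(W/k_n)^3$, which gives $\tau=\infty$ and $N_n=k_n/W$. Let $\omega_n=t_nN_n/2\sigma^2$. Then $\omega_n/n=W^2/(2k_n^2\sigma^2)\to\infty$.

Let $\Theta'$ be as in Lemma 4. Since $\nu\le k_n$, (5) shows that $\theta\in\Theta'$ forces $\frac12\sum\xi_i^2\ge\omega_n(W+c)$. The $P_\Pi$-probability of this inequality is at most $\exp\{-\omega_n(W+c-o(1))\}$.

Fix $\lambda>1$ and use $\mathcal G(\lambda,\delta)$ on $\mathcal N_n(\theta^*)$. By (3), $k_\pm/N_n\le\lambda^{-1/3}W+o(1)$ and $k_0/N_n\le C\delta$. For small $\delta$ we therefore have $k\le k_n$ and $k\asymp k_n$. Also $Q/(t_nN_n)\to\lambda^{2/3}W$.

Restricting all logit coefficients to a fixed bounded set has probability $e^{-O(k_n)}$ and bounds $kp_j(x)$ away from zero. With this restriction in place of its first step, the proof of Lemma 5 gives $\log L_n(\theta)\ge-Q/2\sigma^2-O(n)$, because $k_n\log n=O(n)$. Letting $\lambda\downarrow1$ gives $\liminf\omega_n^{-1}\log R_n\ge-W$. Lemma 1(a) now gives $\Pi(\Theta'|D_n)\to0$. ∎

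*Proof.* (Theorem 2) Take

$$t_n=a\sigma^2\log n,\qquad \omega_n=\tfrac a2N_n\log n. \tag{7}$$

The hypothesis $n\sigma/\log n\to0$ gives $\omega_n/n\to\infty$ and $N_n\sigma\to0$.

Fix $\theta^*\in\Theta^*_\tau$, put $W=\frac12\int w(q_{\theta^*})$, and use $\mathcal G(1,\delta)$ on $\mathcal N_n(\theta^*)$. By (1) and (3),

$$k_\pm/N_n\le W+o(1),\qquad k_0/N_n\le C\delta,\qquad Q/(t_nN_n)\to\Psi^*-2W .$$

Lemma 5 with $\rho=1/2$ gives $\log L_n(\theta)\ge-\omega_n(\Psi^*+C\delta+o(1))$. Since $\delta$ is arbitrary, $\liminf\omega_n^{-1}\log R_n\ge-\Psi^*$. Both parts of Lemma 1, with $\eta$ small, now give

$$\Pi\{J\ge\omega_n(\Psi^*+c)\,|\,D_n\}\to0\quad\text{for every }c>0. \tag{8}$$

Finally, $J$ is at least $\frac a2\log n$ times the left side of (5). Lemma 4 and (8) complete the proof. ∎

*Proof.* (Corollary 1) The density $q_\theta$ is an average of translates of $q$. Strict concavity gives $\int q_\theta^{1/3}\ge\int q^{1/3}$, with equality exactly when $x'(\beta-\beta_0)$ is almost surely constant. This means $\beta=\beta_0$, and (1) then determines $\alpha$. ∎

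Theorem 3 needs a bound on prior mass. Its proof uses two devices from Pelenis (2012): the decomposition into pairs and the cyclic repetition of small sticks.

**Lemma 6.** *Let $\bar f(\epsilon|x)=\sum_{l=1}^L\pi_l(x)\bar q_l(\epsilon)$, with weights $\pi_l(x)\propto a_lK(x,\Gamma^l)$ and $a_l>0$. Suppose the $\bar q_l$ are continuous mean-zero densities that are positive on a compact set $E$ and vanish outside a finite union $D\subset(-B,B)$ of compact intervals. For $\eta\in(0,1)$ and all small $\sigma>0$, the event*

$$f(\epsilon+s|x)\ge(1-\eta)\bar f(\epsilon|x)\quad\text{for all }\epsilon\in E,\ |s|\le\sigma,\ x\in[0,1]^d$$

*has probability at least $\exp\{-C\operatorname{Leb}(D)\,\sigma^{-1}\log(1/\sigma)\}$ in the infinite model. Here $C$ depends only on $\eta$, the $(a_l,\Gamma^l)$ and the prior.*

*Proof.* Fix a small $\delta$. Split the mass of $\bar q_l$ at each point between its two neighbors on the grid $\delta\sigma(\mathbb Z+\frac12)$, preserving the mean. The result has at most $n_0=\lceil2\operatorname{Leb}(D)/\delta\sigma\rceil$ atoms.

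A mean-zero law with at most $n_0$ nonzero atoms is a mixture of at most $n_0$ mean-zero two-point laws on those atoms (Pelenis, 2012, Lemma 1). List each pair $\lceil pn_0/\delta\rceil$ times, where $p$ is its mixing weight. The list has length $n_l\le(1+\delta)n_0/\delta$, and the pair occupies a fraction at least $p/(1+\delta)$ of it.

Allow each listed $(u,v)$ to vary over $[u,u+\sigma^2]\times[v,v+\sigma^2]$. The weights within a pair change by a factor $1+o(1)$, and mass has moved by at most $2\delta\sigma$ in total. The average of the listed kernels at $\epsilon+s$ is thus at least

$$\frac{1-o(1)}{1+\delta}\int\bar q_l(z)\,\phi_\sigma(|\epsilon+s-z|+2\delta\sigma)\,dz\ge(1-C\delta)\,\bar q_l(\epsilon),$$

uniformly on $E$ for small $\sigma$.

Normalize $\sum a_l=1$, and let $\bar K(x)=\sum a_lK(x,\Gamma^l)$, which is bounded away from zero. Form $T$ consecutive cycles of components, each containing every entry of every list once. For an entry of list $l$, require $V\in[1,1+\delta]\cdot\delta a_l/n_l$. Also require $\Gamma$ to lie in a fixed ball on which $|K(x,\Gamma)/K(x,\Gamma^l)-1|\le\delta$ for all $x$. The total weight of that entry is then at least

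$$(1-\delta)\frac{\delta a_lK(x,\Gamma^l)}{n_l}\sum_{j=1}^T\{1-\delta(1+\delta)^2\bar K(x)\}^j\ge(1-C\delta)\frac{\pi_l(x)}{n_l},$$

provided $T=T(\delta)$ is large.

For small $\sigma$, the requirements on each of the $T\sum n_l$ components have probability at least $\sigma^{a+2\kappa+5}$. Choosing $\delta$ small in terms of $\eta$ proves the lemma. ∎

*Proof.* (Theorem 3)

*Sufficiency.* We follow the argument of Schwartz (1965). The true conditional error density $f_0^\epsilon$ is bounded and supported in $E=[-2,2]$.

We first approximate $f_0^\epsilon$ in $L^1(d\epsilon\,dF_0(x))$. Average it over the cubes of a fine grid in $x$ whose boundaries are null sets. Smooth each average with a narrow continuous symmetric density. As in Norets (2010), replace the indicator of the cube with center $x^l$ by a weight proportional to $\exp(-\varphi T\|x-x^l\|^2)$, with $T$ large. These weights have the form in Lemma 6, with $\Gamma^l=Tx^l$.

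Now mix in a small fixed proportion of a continuous symmetric density that is positive on $E$ and compactly supported in $(-B,B)$. The mixtures are bounded below on $E$, so $L^1$ convergence gives convergence of their expected logarithms. Thus for each $\eta>0$ there is an $\bar f$ as in Lemma 6 with $E_{F_0}\log(f_0^\epsilon/\bar f)<\eta$.

By hypothesis $\sigma^{-1}\log(1/\sigma)=o(n)$. Restrict $\theta$ to a ball of radius $c\sigma$ around $\theta_0$. Lemma 6 and the strong law give $\liminf n^{-1}\log R_n\ge0$.

Let $T_n(\theta)=n^{-1}\sum_i(1,x_i')'r_i$. Under $P_\Pi$, given the parameters, the $r_i$ are independent, centered and uniformly sub-Gaussian. So $P_\Pi(\|T_n(\theta)\|>c)$ is exponentially small in $n$ for each $c>0$. Under $F_0$, outside any neighborhood of $\theta_0$, the norm $\|T_n(\theta)\|$ is eventually bounded away from zero. Lemma 1(a) gives consistency.

*Necessity below the critical scale.* Pass to a subsequence along which $n\sigma/\log n\to c_0<\infty$ and $an^2\sigma^2\log n\to\tau$.

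Suppose first that $c_0=0$. Let $y$ be independent of $x$ and uniform on $[-1,-0.8]\cup[0.25,0.65]$. Then $\theta_0=0$, and $w_\tau(q_{\theta_0})$ is a positive multiple of $q_{\theta_0}$. Since $F_0(y>0)=2/3$, equation (1) fails at $\theta_0$, and Theorem 2 applies.

*Necessity at the critical scale.* Suppose $c_0>0$ and use (7). Now $\tau=\infty$, while $\omega_n/n$ and $N_n\sigma$ have finite positive limits.

We choose $\ell$ small, and then $\ell'$ small in terms of $\ell$. Constants written $C$ depend on neither. Let $q_1$ be the uniform density on $\{y:\big||y|-\frac12\big|\le\ell'\}$. Let $y$ be independent of $x$, with density

$$(1-\ell^2)q_1+\tfrac\ell2\,1_{[\ell,3\ell]}.$$

Then $\theta_0=(2\ell^3,0)$. The set $S=\{i:y_i\in[\ell,3\ell]\}$ has size asymptotic to $n\ell^2$. Put $Z=2\ell\,\psi_\infty(1,\ell/2)$, which is a constant multiple of $\ell^{4/3}$.

The set $U=\{\theta:\sup_x|h(x,\theta)|<\ell/2\}$ is a neighborhood of $\theta_0$. For $\theta\in U$, the residuals in $[0,\frac14]$ are exactly those of $S$. The covering argument of Lemma 4, followed by (2) and Jensen's inequality, gives

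$$J_S\ge\tfrac a2\log n\,\{\mathcal Q_n(\theta,[0,\tfrac14],2)-2\}\ge\omega_n(2^{2/3}Z-o(1))\ge1.5\,Z\omega_n .$$

Let $A_n$ be the event that $J_{S'}\ge1.5Z\omega_n$ for some $S'$ with $|S'|\le2n\ell^2$. Lemma 1(b) with $\eta=0.1$ and a union bound give

$$\log P_\Pi(A_n)\le-1.35\,Z\omega_n+Cn\ell^2\log(1/\ell). \tag{9}$$

To bound $R_n$ from below, take $\theta\in\mathcal N_n(\theta^*)$ with $\theta^*=(2\ell,0)$, and put $\delta=\rho=\ell^2$. Group $S$ as in $\mathcal G(1,\delta)$, with the outer intervals truncated at $\pm\frac14$. By (3) and symmetry,

$$k_+-k_-=o(N_n),\qquad k_0\le\ell ZN_n,\qquad 2k+Q/t_n\le(1+2\ell)ZN_n$$

for large $n$. In particular $k\sigma\le1$ when $\ell$ is small. The logarithm of the right side of (6) is then at least $-(1+C\ell)Z\omega_n-Cn\ell^2\log(1/\ell)$.

On the event in (6), the components beyond the $k$th contribute at least $1-\ell^2$ times an independent copy of $f$. We use this copy for the observations outside $S$.

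Choose a continuous symmetric density $q_2\ge(1-\ell^2)q_1$, supported within $2\ell'$ of $\pm\frac12$, with $\int|y|q_2=\frac12$. Define

$$\bar f(y-2\ell)=q_2(y)(1+4\ell\operatorname{sign}y).$$

This is a mean-zero density, and $\int q_1(y)\log\{\bar f(y-2\ell)/q_1(y)\}\,dy\ge-C\ell^2$. Apply Lemma 6 with $L=1$, $\eta=\ell^2$ and $E=\operatorname{supp}q_1-2\ell$. Its logarithmic cost is at most $C_\ell\ell'n$, which is below $n\ell^2$ for small $\ell'$. The true density is below one on $[\ell,3\ell]$, so altogether

$$\log R_n\ge-(1+C\ell)Z\omega_n-Cn\ell^2\log(1/\ell). \tag{10}$$

Since $Z\omega_n\asymp n\ell^{4/3}$, for small $\ell$ the bounds (9) and (10) make $P_\Pi(A_n)/R_n$ exponentially small. Lemma 1(a) gives $\Pi(U|D_n)\to0$. ∎

### 5.2 Posterior Computation at Zero Bandwidth

*Proof.* (Theorem 4) We work along a fixed data sequence in a set of probability one.

*An exact formula.* The observations are distinct, so an occupied component holds either one observation or two with residuals of opposite signs. Write $g=c_B(u+v)^2$, where $c_B=6/(7B^4)$. By the Dirichlet partition formula, a pair has weight $bc_B|r_i||r_j|$ and a singleton has weight $bc_B(B^3/3+B^2|r_i|/2)$.

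Hence $L_n(\theta)$ is proportional to a sum over matchings of positive with negative residuals. In this sum pairs have weight $\Lambda|r_i||r_j|$ and singletons have weight $1+\kappa_0|r_i|$, where

$$\Lambda=\frac{21}{2bB^2},\qquad \kappa_0=\frac3{2B}.$$

Two sets of size $k$ can be matched in $k!$ ways. We write this factorial as a gamma integral, a classical device for matching polynomials (see Godsil, 1981). That is, given a matching with $k$ pairs, we introduce $s>0$ with $s^2/\Lambda\sim\mathrm{Gamma}(k+1,1)$.

Let $\pm$ denote the sign of $r_i$. For real $\zeta$, put

$$c_\pm=\kappa_0+se^{\pm\zeta},\qquad \Phi(\theta,s,\zeta)=\sum_i\log(1+c_\pm|r_i|).$$

Let $Z_i$ be independent Bernoulli variables with means $P_i=se^{\pm\zeta}|r_i|/(1+c_\pm|r_i|)$, and let $\Sigma=\sum\pm Z_i$. With $\pi$ the prior density of $\theta$, the posterior density of $(\theta,s)$ is proportional to

$$\pi(\theta)\,s\,e^{-s^2/\Lambda}\,e^{\Phi(\theta,s,\zeta)}\,P(\Sigma=0). \tag{11}$$

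This expression does not depend on $\zeta$. Given $(\theta,s)$, the indicators of the matched observations have the law of $(Z_i)$ conditioned on $\Sigma=0$. With subscripts denoting derivatives, $E\Sigma=\Phi_\zeta$ and $\operatorname{Var}\Sigma=\Phi_{\zeta\zeta}$.

*First localization.* Theorem 2 gives $\theta\to m$ in posterior probability. Since $\nu=n-k$ and $\Psi^*=1$, (8) gives $k/n\to1/2$. Hence $s/s_n\to1$, where $s_n=\sqrt{\Lambda n/2}$.

We may therefore restrict to $|\theta-m|\le\rho_n$ and $|s/s_n-1|\le\rho_n$, for some $\rho_n\to0$ with $\rho_n\ge n^{-1/4}$. Note that $\delta_n\sim(\log s_n)/s_n$. Write $f_m=f_0(m)$ and $M=nf_m\delta_n$.

*Derivatives.* By Bernstein's inequality and a union bound over quantiles, for large $n$ every interval $I$ satisfies

$$|\#\{i:y_i\in I\}-nF_0(I)|\le n^{9/10}F_0(I)+n^{1/8}. \tag{12}$$

Let $\chi\ge0$ be supported and monotone on one side of zero. Integrating (12) over its level sets gives

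$$\Big|\sum\chi(r_i)-nE\chi\Big|\le n^{9/10}E\chi+n^{1/8}\sup\chi.$$

Apply this on each side to $1-P_i$ and $(1+c_\pm|r_i|)^{-1}$ and to their squares. Evaluate the expectations using $|f_0(\theta+r)-f_0(\theta)|\le C|r|$. Uniformly on the restricted region and for $|\zeta|\le|\zeta_0|+1$, we obtain

$$\begin{aligned}
\Phi_\zeta&=\sum\pm P_i=\sum\operatorname{sign}r_i+2M(\sinh\zeta+o(1)),\\
\Phi_{\zeta\zeta}&=\sum P_i(1-P_i)=2M(\cosh\zeta+o(1)),\\
\Phi_\theta&=-\sum\frac{\pm c_\pm}{1+c_\pm|r_i|}=2nf_m(\zeta_0-\zeta+o(1)),\\
\Phi_{\theta\zeta}&=-\sum\frac{se^{\pm\zeta}}{(1+c_\pm|r_i|)^2}=-2nf_m(1+o(1)).
\end{aligned}\tag{13}$$

The term $-\zeta$ in the third line comes from $\log(c_+/c_-)\to2\zeta$. Derivatives in $\theta$ are taken away from the data points, while $\Phi$ and $\Phi_\zeta$ are continuous everywhere. Termwise comparison also gives $|\Phi_{\zeta s}|\le\Phi_{\zeta\zeta}/s$ and $|\Phi_{\theta s}|\le|\Phi_{\theta\zeta}|/s$.

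At each data point, $\Phi_\theta$ jumps up by $c_++c_-$. Between data points its derivative is

$$-\sum\frac{c_\pm^2}{(1+c_\pm|r_i|)^2}=-n(c_++c_-)f_0(\theta)+O(n^{7/5}).$$

By (12) the jumps cancel the leading term. So for fixed $(s,\zeta)$,

$$|\Phi_\theta(\theta')-\Phi_\theta(\theta)|\le Cn^{7/5}|\theta'-\theta|+Cn^{5/8}. \tag{14}$$

*Second localization.* In (11), choose $\zeta=\zeta(\theta,s)$ to minimize $\Phi$ over $|\zeta|\le|\zeta_0|+1$. Call the minimum $G(\theta,s)$, and write $\theta=m+z\delta_n$.

The Dvoretzky–Kiefer–Wolfowitz inequality gives $\sum\operatorname{sign}r_i=-2Mz(1+o(1))+o(M)$. By (13), $\zeta(\theta,s)$ is uniformly within $o(1)$ of $\operatorname{arsinh}z$, truncated to the allowed interval. The envelope theorem gives

$$\partial G/\partial z=2M\{\zeta_0-\zeta(\theta,s)+o(1)\}.$$

Thus, outside any fixed neighborhood of $z_0=\sinh\zeta_0$, the function $G$ is at least $cM$ below its value at $z_0$. Near $z_0$ the minimizer is interior, so $E\Sigma=0$.

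We use the local limit theorem for a sum $X$ of independent Bernoulli variables with variance $V$ (see Pitman, 1997):

$$\sup_j\Big|\sqrt V\,P(X=j)-\phi_1\big((j-EX)/\sqrt V\big)\Big|\le C/\sqrt V.$$

Up to an integer shift, $\Sigma$ is such a sum. So near $z_0$,

$$P(\Sigma=0)=(1+o(1))(2\pi\Phi_{\zeta\zeta})^{-1/2}. \tag{15}$$

Elsewhere this probability is at most one. Since $M\asymp\sqrt n\log n$, (11) now shows that $z\to z_0$ in posterior probability. We restrict to a window $|z-z_0|\le\eta_n$, where $\eta_n\to0$ slowly enough.

In this window $\sum(1-Z_i)$ has mean $O(M)$. Chernoff's bound and (15) show that it is $O(M)$ with probability tending to one, even given $\Sigma=0$. Thus $k=n/2+O(M)$ with posterior probability tending to one. The gamma law of $s^2/\Lambda$ then lets us restrict to $|s-s_n|\le n^{1/8}$.

*Normality.* Let $\tilde\theta$ maximize $G(\cdot,s_n)$ over $|\theta-m|\le\rho_n$. The preceding step gives $\tilde\theta=m+(z_0+o(1))\delta_n$. Since $G_\theta$ jumps upward at data points, $\tilde\theta$ is not one of them, and $G_\theta(\tilde\theta,s_n)=0$.

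In the window, implicit differentiation of $\Phi_\zeta=0$ gives

$$\frac{\partial\zeta}{\partial\theta}=\frac{1+o(1)}{\delta_n\cosh\zeta_0},\qquad \Big|\frac{\partial\zeta}{\partial s}\Big|\le\frac1s,\qquad |G_{\theta s}|=O(\sqrt n).$$

Combine these with (13) and (14), noting that $n^{7/5}=o(1/\Omega_n)$. Uniformly in the window and for $|s-s_n|\le n^{1/8}$,

$$G_\theta(\theta,s)=-(1+o(1))\frac{\theta-\tilde\theta}{\Omega_n}+O(n^{5/8}).$$

Put $\vartheta=(\theta-\tilde\theta)/\sqrt{\Omega_n}$. Since $n^{5/8}\sqrt{\Omega_n}\to0$, integration yields

$$G(\theta,s)-G(\tilde\theta,s)=-(1+o(1))\vartheta^2/2+o(|\vartheta|).$$

The factors $\pi(\theta)$ and (15) are constant across the window up to a factor $1+o(1)$, and the range of $\vartheta$ expands to $\mathbb R$. By dominated convergence, the restricted posterior of $\vartheta$ given $s$ tends to $N(0,1)$ in total variation, uniformly in $s$.

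Integrating over $s$ gives the normal approximation centered at $\tilde\theta$. It follows that $\hat\theta_n-\tilde\theta=o(\sqrt{\Omega_n})$, which proves both assertions. ∎
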